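# What Masking Keeps: Sharp Distribution-Free Guarantees for Masked Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked autoencoders (MAE) learn to predict each hidden patch separately, yet their features are used to classify whole images. Existing explanations need a generative model, a restriction on the decoder or task, or a modified objective. We prove a downstream guarantee for the plain cross-entropy objective that holds for every data distribution, every encoder-decoder and every fixed mask ratio $\rho$. Suppose that the encoder sees $m$ patches and that a label can be predicted with error $\alpha$ from $k$ random patches. Then it can be predicted from the MAE features with error
$$O\big(\alpha+k\varepsilon+k^2\mathcal L_{\rm align}/(\rho m)\big).$$
Here $\varepsilon$ is the amount by which one explicit small adapter would lower the pretraining loss. The term $\mathcal L_{\rm align}$ measures how much the predictions vary with the mask, and is at most the logarithm of the vocabulary size. The model need not be close to Bayes optimal. As a result, size-penalized pretraining on polynomially many unlabeled images serves all such tasks of bounded complexity at once. For $\rho\ge1/2$, the last two terms are optimal up to constants. In particular, there is a square-root threshold on images of $n$ patches. Labels readable from $o(\sqrt n)$ patches survive in every optimal MAE. Above this scale, an optimal MAE can erase a label that contrastive learning recovers almost perfectly.

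## 1 Introduction

Masked prediction is a standard way to learn representations without labels, with BERT [1], BEiT [2] and MAE [3] as familiar examples. An encoder reads a random subset of the patches, and a decoder predicts the others. Zhang, Wang and Wang [4] asked what masking contributes and how it affects downstream performance. They bounded the MAE loss from below by an alignment loss, and derived a downstream bound for MAE with an added uniformity regularizer. That bound assumes a bi-Lipschitz decoder and contains an unspecified additive constant. It therefore leaves a basic question open:

> *Which labels must a masked autoencoder keep, merely because it has been trained well?*

There are two obstacles. First, the loss only constrains the prediction of one patch at a time, whereas a label may depend on many patches jointly. Second, on general data no model of moderate size is close to the Bayes predictor, so a useful answer cannot assume that it is.

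We overcome both by studying *decoded views*, which are formed by sampling $k$ masked patches independently from the decoder. We show that decoded views can replace true views in the positive pairs of contrastive learning. If a test detects the replacement by more than a term of order $k^2/m$ allows, it can be turned into a small adapter that lowers the pretraining loss. A well-trained model admits no such adapter, so its features retain the label. A construction based on secret sharing shows that the $k^2/m$ term cannot be removed.

Our contributions are these:

- We prove that MAE reproduces the positive pairs of contrastive learning, with no assumption on the data or the architecture (Theorem 3.1).
- We derive downstream guarantees for the unmodified objective, including a finite-sample guarantee without realizability (Theorems 4.1 and 4.2). For clustered data, we also obtain a linear probe that needs few labels and a bound that favors high mask ratios (Theorem 4.3).
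- We prove matching lower bounds, and separate MAE from contrastive learning beyond the square-root threshold (Theorems 5.1 and 5.2).

## 2 Related Work

**Understanding MAE.** The closest works are [4] and its journal extension [5], whose downstream bounds concern the regularized objective. Other analyses fix a data model, such as a hierarchy of latent variables [6] or a spiked covariance [7]. Another line asks when masked prediction identifies the data distribution [8, 9]. Balestriero and LeCun [10] show that reconstruction can favor directions of little use for perception. Our lower bounds have a different cause, and hold with unlimited capacity.

**Downstream Generalization of Self-Supervised Learning.** Guarantees for predictive pretraining have used approximate conditional independence with a rank condition [11], hidden Markov models [12], or the assumption that the task is linear in the predicted probabilities [13]. Guarantees for contrastive learning need much less: the label should be predictable from each view [14], and the augmentation graph should have a spectral gap if low-dimensional features are wanted [15]. We adopt the first of these hypotheses. To our knowledge, it was not previously known when this hypothesis alone suffices for masked prediction.

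**Pinning and Indistinguishability.** The pinning lemma [16, 17] says that revealing a random number of coordinates makes a few others nearly independent. It is related to finite de Finetti theorems [18] and to error bounds for parallel decoding [19, 20]. For a nearly Bayes-optimal model, and on average over mask ratios, it gives a bound of order $k^2\log q/m$ for vocabulary size $q$. At a fixed ratio its conclusion can fail. Given $m$ symbols of a random Reed–Solomon codeword of dimension $m+1$, every other symbol is uniform, but any one of them determines the rest. Our proof does not use pinning.

We borrow the conversion of a distinguisher into a better predictor from [21, 22]. We also borrow the principle that loss minimization then rules out small distinguishers, from Błasiok et al. [23]. Cao and Vempala [24] develop this principle for autoregressive models, in which each generated token is conditioned on the earlier ones. An MAE decoder has no such conditioning. Dealing with its absence is the new part of our argument, and is the source of the square-root threshold.

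## 3 Masked Autoencoders Reproduce Positive Pairs

Section 3.1 sets up the problem. Section 3.2 states the inequality from which our guarantees follow. Full proofs are in Appendix A.

### 3.1 Mathematical Formulation

An image is a random vector $X\in[q]^n$ of patch tokens, with an arbitrary distribution. For $A\subseteq[n]$, the *view* $X_A=\{(i,X_i):i\in A\}$ records both positions and tokens. The visible set $S$ is a uniform subset of size $m=(1-\rho)n$, independent of the image and its labels. Logarithms are natural.

A model $h=(f,g)$ has an encoder, which computes a feature $z=f(X_S)$, and a decoder, which maps $(z,S)$ to a distribution $g_i$ on $[q]$ for each $i\notin S$. It may use an independent random seed. Its loss and excess loss are
$$\mathcal L(h)=\mathbb E[-\log g_i(X_i)],\qquad \varepsilon^*(h)=\mathcal L(h)-\inf_{h'}\mathcal L(h'),$$
where $i$ is a uniform masked position and the infimum is over all models. This is the token-prediction objective used in [1, 2]. Appendix B treats pixel inputs and squared loss.

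**The Alignment Loss.** Fix the image and the seed, and let $\bar g_i$ be the average of $g_i$ over all masks that hide $i$. Define
$$\mathcal L_{\rm align}(h)=\mathbb E\,\mathrm{KL}(g_i\,\|\,\bar g_i).$$
As in [4], alignment is measured at the decoder output. Here it compares different masks of the same image. Replacing $\bar g_i$ by any other distribution that does not depend on the mask can only increase the expectation. Taking the uniform distribution gives
$$\mathcal L_{\rm align}(h)\le\log q\quad\text{for every model.}$$

**Positive Pairs and Decoded Views.** A *positive pair* $(V',V)$ consists of the views of one image on two disjoint uniform $k$-sets. In a *decoded pair* $(V',\hat V)$, the view $V'$ consists of $k$ random visible patches. The *decoded view* $\hat V$ is formed by choosing $k$ distinct masked positions uniformly and sampling a token at each position $i$ independently from $g_i$. Thus $\hat V$ is generated from $(z,S)$ alone.

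In Sections 3 and 4 we assume that $m\ge6k$, $n-m\ge2k$ and $\mathcal L(h)<\infty$.

### 3.2 A Test That Detects Decoded Views Lowers the Loss

Let $\varphi$ be any function of two $k$-patch views with values in $[0,1]$. Fix $\beta\in(0,1]$, and put
$$\psi(x)=x-\beta x^2/2,\qquad \theta=\beta/16.$$

**The Adapter.** Besides $V'$, choose $2k$ further visible positions $a_1,\dots,a_{2k}$ uniformly without replacement. Let $A_j=\{a_{j+1},\dots,a_{2k}\}$. For a view $U$ with at most $k$ patches, all outside $A$, define
$$M(U,A)=\operatorname*{avg}_{W\subseteq A,\ |W|=k-|U|}\varphi(V',U\cup X_W).$$
This is the average value of the test when $U$ is completed with visible patches from $A$.

The adapted model $h^\varphi$ appends these $3k$ visible patches to $z$. To predict position $i$, it draws $j$ uniformly from $[k]$ and decodes $j-1$ other random masked positions, obtaining a view $U$. It then outputs
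$$g^\varphi_i(a)\propto g_i(a)\big(1-\theta u(i,a)\big),\qquad u(i,a)=\psi\big(M(U\cup\{(i,a)\},A_j)\big)-\psi\big(M(U,A_j)\big).\tag{1}$$
The *$R$-sample adapter* estimates each average $M$ from $R$ independent choices of $W$. It evaluates $\varphi$ at most $R(q+1)$ times per position. Neither version uses the data distribution.

**Theorem 3.1.** *For every data distribution, model $h$, test $\varphi$ and $\beta\in(0,1]$,*
$$\Big(1-\frac\beta2\Big)\mathbb E\varphi(V',\hat V)\le\mathbb E\varphi(V',V)+\frac{16}{\beta}\left(k\big[\mathcal L(h)-\mathcal L(h^\varphi)\big]+\frac{k(k-1)}{\rho m}\mathcal L_{\rm align}(h)\right).$$
*For the $R$-sample adapter, the same holds with $3k/\sqrt R$ added to the right side.*

**Proof Sketch.** We start with $k$ visible patches and replace them by decoded patches one at a time. Each replacement passes through a true masked patch:
$$\text{visible patch}\ \longrightarrow\ \text{true masked patch}\ \longrightarrow\ \text{decoded patch}.$$
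The gain of the adapter pays for the second arrow. The first arrow is detectable only because the earlier decoded patches reveal something about the mask. At step $j$ they carry at most $(j-1)\mathcal L_{\rm align}$ nats about it, and a single position receives an $O(1/(\rho m))$ share of this information. Each replacement also incurs a variance term. Drawing from the shrinking pool $A_j$ is a martingale step, so the concavity of $\psi$ cancels that term. This cancellation gives the sharp dependence on $k$.

No adapter can gain more than the excess loss. Define
$$\Delta^*=k\varepsilon^*(h)+\frac{k(k-1)}{\rho m}\mathcal L_{\rm align}(h).$$
Theorem 3.1 gives $\mathbb E\varphi(V',\hat V)-\mathbb E\varphi(V',V)\le\beta/2+16\Delta^*/\beta$ for every test. Optimizing $\beta$ yields the following.

**Corollary 3.2.** *The total variation distance between decoded pairs and positive pairs is at most $\sqrt{32\Delta^*}$.*

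**Comparison to Contrastive Learning.** The law of positive pairs is the weighted augmentation graph on which contrastive learning operates. When $\Delta^*$ is small, an MAE therefore reproduces this graph for $k$-patch views, although its loss never scores two patches jointly.

## 4 Downstream Generalization Without Distributional Assumptions

We first bound the downstream error of an arbitrary model, and then that of a model trained on finitely many images. Finally, we add a clustering hypothesis to study linear probes and the mask ratio.

### 4.1 A Guarantee for Every Model

Let $Y$ be any label jointly distributed with $X$. Let $c$ be any classifier of $k$-patch views, with error $\alpha=\Pr(c(V)\ne Y)$. Write $h^c$ for the adapted model with $\varphi(v',v)=\mathbb 1[c(v')\ne c(v)]$ and $\beta=1$. Set
$$\Delta=k\big[\mathcal L(h)-\mathcal L(h^c)\big]+\frac{k(k-1)}{\rho m}\mathcal L_{\rm align}(h),$$
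so that $\Delta\le\Delta^*$.

**Theorem 4.1.** *The probe $c(\hat V)$, which sees only the feature and the mask, satisfies*
$$\Pr\big(c(\hat V)\ne Y\big)\ \le\ 5\alpha+32\Delta\ \le\ 5\alpha+32k\varepsilon^*(h)+\frac{32k^2\log q}{\rho m}.$$
*If $\Delta$ is defined using the $R$-sample adapter, the first inequality holds with $6k/\sqrt R$ added.*

The theorem locates the label in the decoder's *predictions*. It therefore applies even to an encoder that discards everything the loss allows it to discard.

The map from $z$ to $\hat V$ is the same for all tasks, so $c$ can be learned by ordinary supervised learning on decoded views. One may also take $c$ to be a contrastive encoder followed by its linear head. Any error bound for that classifier on $k$-patch views then transfers to MAE features.

### 4.2 Pretraining on Finitely Many Images

The first bound in Theorem 4.1 only compares $h$ with a slightly larger model. This lets us dispense with realizability.

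Let $\mathcal H$ be a countable family of models with a prefix-free binary encoding, and let $|h|$ denote code length. Assume that $\mathcal H$ contains the uniform predictor $h_0$. Let $\ell_h(x)$ be the loss on image $x$, averaged over masks, positions and seeds, and assume that it is finite. Given $N$ independent unlabeled images, choose
$$\hat h\in\arg\min_{h\in\mathcal H}\ \frac1N\sum_{l=1}^N\ell_h(X^{(l)})+N^{-1/3}|h|.\tag{2}$$

Say that $(c,R)$ has *cost at most $\Gamma$* if, for every $h\in\mathcal H$, the $R$-sample adapted model $h^c$ lies in $\mathcal H$ and $|h^c|\le|h|+\Gamma$. When models are encoded as programs, the cost is the length of a program for $c$ plus $O(\log(2kR))$.

**Theorem 4.2.** *For every data distribution, the following holds with probability at least $1-\delta$ over the unlabeled images. Simultaneously for all labels $Y$, all admissible $k$, all $\Gamma$ and all $(c,R)$ of cost at most $\Gamma$, the decoded views of $\hat h$ satisfy*
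$$\Pr\big(c(\hat V)\ne Y\big)\le5\alpha+\frac{32k^2\log q}{\rho m}+\frac{6k}{\sqrt R}+\frac{32k}{N^{1/3}}\Big(\Gamma+\sqrt{\Gamma+|h_0|+\log(q/\delta)}\Big).$$

There is no approximation error in this bound. The true conditional distributions may be far too complex to learn, and pretraining uses no knowledge of $c$, $k$ or $Y$.

### 4.3 Linear Probing and the Effect of the Mask Ratio

A linear probe cannot succeed without a further hypothesis. Let the two halves of the image be constant, with independent uniform signs $s_1,s_2$, and let $Y=s_1s_2$. Then $\alpha\le2^{-k}$ is achievable, and the feature $z=\mathbb E[(s_1,s_2)\mid X_S]$ attains the optimal loss. No halfplane computes the product of two signs, so every linear probe has error at least $1/4$.

Clustering is a sufficient hypothesis. Suppose that for each mask the logits of $g_i$ are affine in $z$, as with the output layers of BERT and BEiT. Take $d$ *prototypes* $p^1,\dots,p^d$, each of which assigns a distribution $p^b_i$ to every position. Send a feature to the prototype that attains the minimum in
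$$D=\mathbb E\min_{b\in[d]}\ \operatorname*{avg}_{i\notin S}\mathrm{KL}(p^b_i\,\|\,g_i).$$
The softmax normalizers do not depend on $b$, so this rule is a linear head on $z$ with $d$ outputs. Choosing prototypes to minimize $D$ requires no labels.

Now draw one mask and use it for all downstream images. Given $N_\ell$ labeled images, assign to each output the label of the first image sent to it.

**Theorem 4.3.** *Averaged over the mask and the labeled sample, this probe has error at most*
$$20\alpha+128\Delta+4kD+d/N_\ell.$$
*Suppose also that $g_i(a)\ge e^{-\Lambda}$ always. For any $d$-valued variable $C$ jointly distributed with $X$, let $\eta(m)=I(X_i;X_S\mid C,i,S)$. Then the prototypes $p_i^b=\mathrm{Law}(X_i\mid C=b)$ achieve*
$$D\le3(2+\Lambda)\Big(\varepsilon^*(h)+2\eta(m)+\frac{\log d}{m}\Big).$$

One can think of $C$ as the class or subclass. No rank or separation condition on the prototypes is assumed.

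**The Trade-off in the Mask Ratio.** The quantity $\eta(m)$ measures the predictable detail that $C$ does not explain, and it is nondecreasing in $m$. Masking more patches removes this detail from the predictions, while masking too many inflates the terms of order $1/m$.

For example, suppose that, given $C$, each patch is independent of the collection of all other patches outside a neighborhood of $w$ positions. Then $\eta(m)\le wm\log q/(n-1)$. For fixed $k,q,d,w,\Lambda$, the explicit dependence of the bound on the mask ratio is $O(1/(\rho m)+m/n)$. This is smallest at $m=\Theta(\sqrt n)$, where the mask ratio tends to one. This identifies the optimum of our upper bound. We do not claim that other ratios must fail.

## 5 The Guarantees Are Sharp

The next theorem shows that both terms of $\Delta^*$ are needed, however powerful the probe is.

**Theorem 5.1.** *Let $2\le k\le m<n$, $t\ge1$ and $\delta\in(0,1]$. In each of the two cases below, there are a finite vocabulary, a data distribution, a binary label, a $k$-patch classifier with $\alpha\le\delta e^{-t}$, and a model $h$ for which every probe on $(z,S)$ has error at least $\delta/2$:*

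*(a) $\varepsilon^*(h)=0$ and $k(k-1)\mathcal L_{\rm align}(h)/m\le3t\delta$;*

*(b) $\mathcal L_{\rm align}(h)=0$ and $k\varepsilon^*(h)\le t\delta$.*

Take $t=3$ and $\rho\ge1/2$. In both cases $5\alpha\le\delta/4$ and $\Delta^*\le18\delta$, so every probe has error at least $5\alpha+\Delta^*/72$. Theorem 4.1 gives the upper bound $5\alpha+32\Delta^*$.

The obstruction in case (a) already appears for binary patches, on data that is ideal for contrastive learning.

**Theorem 5.2.** *For every even $n$, there is a distribution on $\{0,1\}^n$ with a balanced binary label such that:*

*(a) for every $k$, some $k$-patch classifier has error at most $\frac12e^{-k(k-1)/(2n)}$;*

*(b) at every mask ratio, some global minimizer of both the cross-entropy loss and the squared loss has $(z,S)$ independent of $Y$;*

*(c) if $n\ge32$ and $m=n/4$, every two-dimensional minimizer of the spectral contrastive loss [15], with two independent masks as augmentations, has linear probing error at most $\frac12e^{-(n-4)/32}$.*

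**The Square-Root Threshold.** Fix $q$ and $\rho$. If $k=o(\sqrt n)$, Theorem 4.1 gives error $5\alpha+o(1)$ for every distribution and every optimal MAE. If $k/\sqrt n\to\infty$, Theorem 5.2 gives an optimal MAE with error $1/2$ although $\alpha\to0$. In that example the encoder uses the label to make its predictions, but the predictions do not reveal it.

## 6 Conclusion

We determined, up to constants for mask ratios of at least one half, how well masked token prediction must preserve a label that is readable from $k$ random patches. The guarantee holds for all distributions and architectures, and requires only that a small adapter cannot substantially improve the model. Below the square-root threshold, a well-trained MAE reproduces the positive pairs of contrastive learning. Above it, the loss alone gives no guarantee.

Our results concern uniform masks and features of a single masked view. They do not show that gradient descent solves (2), and the constants are too large to give numerical predictions at $n=196$.

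## References

[1] J. Devlin, M.-W. Chang, K. Lee, K. Toutanova. BERT: Pre-training of deep bidirectional transformers for language understanding. NAACL, 2019.

[2] H. Bao, L. Dong, S. Piao, F. Wei. BEiT: BERT pre-training of image transformers. ICLR, 2022.

[3] K. He, X. Chen, S. Xie, Y. Li, P. Dollár, R. Girshick. Masked autoencoders are scalable vision learners. CVPR, 2022.

[4] Q. Zhang, Y. Wang, Y. Wang. How mask matters: Towards theoretical understandings of masked autoencoders. NeurIPS, 2022.

[5] Q. Zhang, R. Zhou, Y. Wang, Y. Wang. A theoretical framework for masked pretraining (MPT). arXiv:2609.06460, 2026.

[6] L. Kong et al. Understanding masked autoencoders via hierarchical latent variable models. CVPR, 2023.

[7] J. Medina Moreira, L. Bardone, L. Zdeborová. The hidden advantage of mask resampling: A theory of masked autoencoders. arXiv:2610.01578, 2026.

[8] B. Liu, D. Hsu, P. Ravikumar, A. Risteski. Masked prediction tasks: A parameter identifiability view. arXiv:2202.09305, 2022.

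[9] Y. Cai, J. Q. Shi. An identifiability theory of masked prediction: Mode blindness and mask schedules. arXiv:2608.01383, 2026.

[10] R. Balestriero, Y. LeCun. How learning by reconstruction produces uninformative features for perception. ICML, 2024.

[11] J. D. Lee, Q. Lei, N. Saunshi, J. Zhuo. Predicting what you already know helps: Provable self-supervised learning. NeurIPS, 2021.

[12] C. Wei, S. M. Xie, T. Ma. Why do pretrained language models help in downstream tasks? An analysis of head and prompt tuning. NeurIPS, 2021.

[13] N. Saunshi, S. Malladi, S. Arora. A mathematical exploration of why language models help solve downstream tasks. ICLR, 2021.

[14] C. Tosh, A. Krishnamurthy, D. Hsu. Contrastive learning, multi-view redundancy, and linear models. ALT, 2021.

[15] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

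[16] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

[17] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[18] P. Diaconis, D. Freedman. Finite exchangeable sequences. Annals of Probability, 1980.

[19] G. Li, C. Cai. Breaking AR's sampling bottleneck: Provable acceleration via diffusion language models. arXiv:2505.21400, 2025.

[20] H. Lavenant, G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.

[21] A. C. Yao. Theory and applications of trapdoor functions. FOCS, 1982.

[22] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[23] J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424, 2023.

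[24] X. Cao, S. S. Vempala. Provable long-range benefits of next-token prediction. arXiv:2512.07818, 2025.

[25] L. Birgé, P. Massart. Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. Bernoulli, 1998.

## A Proofs

### A.1 Proof of Theorem 3.1

We use a standard fact about sampling without replacement.

**Lemma A.1.** *Let $Q$ be a random $r$-subset of a finite set $\Omega$, whose law has KL divergence $J$ from the uniform law. Let $s$ be a uniform element of $Q$. For every $w:\Omega\to(0,\infty)$,*
$$\mathbb E\log w(s)\le J/r+\operatorname*{avg}_\Omega w-1.$$

*Proof.* The Donsker–Varadhan inequality, followed by Maclaurin's inequality, gives
$$r\,\mathbb E\log w(s)=\mathbb E\log\prod_{i\in Q}w(i)\le J+\log\operatorname*{avg}_{|Q'|=r}\prod_{i\in Q'}w(i)\le J+r\log\operatorname*{avg}_\Omega w.$$
Now use $\log y\le y-1$. ∎

**Setup.** Let $\omega$ be the seed of $h$. Order $S$ uniformly at random. Its first $k$ elements form a set $P$, with $V'=X_P$, and its next $2k$ elements are $a_1,\dots,a_{2k}$. Independently, order the masked positions uniformly as $i_1,i_2,\dots$. Given $(X,\omega,S)$, draw $\hat X_i\sim g_i$ for all $i\notin S$, independently of each other and of both orderings. For $0\le j\le k$, put
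$$\hat V_j=\{(i_l,\hat X_{i_l}):l\le j\},\qquad M_j=M(\hat V_j,A_j).$$
Then $\mathbb EM_0=\mathbb E\varphi(V',V)$ and $\mathbb EM_k=\mathbb E\varphi(V',\hat V)$.

Fix $j\in[k]$, and let $u$ be the function in (1) with $U=\hat V_{j-1}$. On $[0,1]$, the function $\psi$ is increasing and 1-Lipschitz, so $|u|\le1$. Write
$$u_{\rm vis}=u(a_j,X_{a_j}),\qquad u_{\rm mask}=u(i_j,X_{i_j}),\qquad u_{\rm dec}=u(i_j,\hat X_{i_j}).$$
Let $\varepsilon_j$ be the expected decrease in loss when the adapter draws the index $j$. Thus
$$\sum_{j=1}^k\varepsilon_j=k[\mathcal L(h)-\mathcal L(h^\varphi)].$$

**Step 1: from a decoded patch to a masked patch.** The view $U$ and the queried position in the adapter have the same joint law with the remaining variables as $\hat V_{j-1}$ and $i_j$. The normalizer in (1) is $1-\theta\sum_ag_i(a)u(i,a)$. Applying $-\log(1-y)\ge y$ to it gives
$$\varepsilon_j\ge\mathbb E\log(1-\theta u_{\rm mask})+\theta\,\mathbb Eu_{\rm dec}.\tag{3}$$

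**Step 2: from a masked patch to a visible patch.** Define
$$T=\{i_1,\dots,i_{j-1}\},\qquad \Omega=[n]\setminus(P\cup A_j\cup T),\qquad Q=S\cap\Omega.$$
The sets $Q$ and $\Omega\setminus Q$ have respective sizes
$$m'=m-3k+j\ge m/2,\qquad m''=n-m-j+1\ge(n-m)/2.$$
Let $\mathcal G_0=(X,\omega,P,A_j,T)$ and $\mathcal G=(\mathcal G_0,\hat V_{j-1})$. Given $\mathcal G_0$, the set $Q$ is a uniform $m'$-subset of $\Omega$. The expected KL divergence of its law given $\mathcal G$ from the uniform law is therefore
$$J=I(Q;\hat V_{j-1}\mid\mathcal G_0)\le\mathbb E\,\mathrm{KL}\Big(\bigotimes_{i\in T}g_i\,\Big\|\,\bigotimes_{i\in T}\bar g_i\Big)=(j-1)\mathcal L_{\rm align}(h).$$
The inequality holds because the first product is the law of the decoded tokens given $(\mathcal G_0,Q)$, while the second depends only on $\mathcal G_0$.

Given $(\mathcal G,Q)$, the position $a_j$ is uniform in $Q$, and $i_j$ is uniform in $\Omega\setminus Q$. The function $x(i)=\theta u(i,X_i)$ on $\Omega$ is determined by $\mathcal G$ and satisfies $|x|\le1/16$. Apply Lemma A.1 conditionally on $\mathcal G$, first to $\Omega\setminus Q$ with $w=1/(1-x)$, and then to $Q$ with $w=(1-2x)/(1-x)$. Taking expectations,
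$$\mathbb E\log\frac1{1-x(i_j)}\le\frac J{m''}+\mathbb E\operatorname*{avg}_\Omega\frac{x}{1-x},$$
$$\mathbb E\log\frac{1-2x(a_j)}{1-x(a_j)}\le\frac J{m'}-\mathbb E\operatorname*{avg}_\Omega\frac{x}{1-x}.$$
The averages cancel when we add these inequalities. For $|x|\le1/16$,
$$\log\frac{1-x}{1-2x}=\sum_{r\ge1}\frac{2^r-1}{r}x^r\le x+\frac32x^2+\frac{8|x|^3}{3(1-2|x|)}\le x+2x^2.$$
Also, $1/m'+1/m''\le2/m+2/(n-m)=2/(\rho m)$. Hence
$$-\mathbb E\log(1-\theta u_{\rm mask})\le\gamma_j+\theta\,\mathbb Eu_{\rm vis}+2\theta^2\,\mathbb Eu_{\rm vis}^2,\qquad\gamma_j=\frac{2(j-1)\mathcal L_{\rm align}(h)}{\rho m}.$$
Together with (3), this gives
$$\mathbb Eu_{\rm dec}-\mathbb Eu_{\rm vis}\le\frac{\varepsilon_j+\gamma_j}{\theta}+2\theta\,\mathbb Eu_{\rm vis}^2.\tag{4}$$

**Step 3: canceling the variance.** Put
$$M^+=M(\hat V_{j-1}\cup\{(a_j,X_{a_j})\},A_j),\qquad M^-=M(\hat V_{j-1},A_j).$$
Then $u_{\rm vis}=\psi(M^+)-\psi(M^-)$ and $u_{\rm dec}=\psi(M_j)-\psi(M^-)$.

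Split the subsets of $A_{j-1}$ in the definition of $M_{j-1}$ according to whether they contain $a_j$. This gives
$$M_{j-1}=\tau M^++(1-\tau)M^-,\qquad\tau=\frac{k-j+1}{2k-j+1}\le\frac12.$$
It follows that $|M^+-M_{j-1}|\ge|M^+-M^-|/2\ge|u_{\rm vis}|/2$.

Given $(X,P,A_{j-1},\hat V_{j-1})$, the position $a_j$ is uniform in $A_{j-1}$. The conditional mean of $M^+$ is therefore $M_{j-1}$. Since $\psi$ is quadratic,
$$\mathbb E\psi(M^+)=\mathbb E\psi(M_{j-1})-\frac\beta2\mathbb E(M^+-M_{j-1})^2\le\mathbb E\psi(M_{j-1})-\frac\beta8\mathbb Eu_{\rm vis}^2.\tag{5}$$
The left side of (4) equals $\mathbb E\psi(M_j)-\mathbb E\psi(M^+)$, and $2\theta=\beta/8$. Adding (4) and (5), we obtain
$$\mathbb E\psi(M_j)\le\mathbb E\psi(M_{j-1})+\frac{16}\beta(\varepsilon_j+\gamma_j).$$
Summing over $j$ and using $(1-\beta/2)x\le\psi(x)\le x$ on $[0,1]$ proves the first claim.

**The $R$-sample adapter.** Each estimate of $M$ has mean absolute error at most $1/(2\sqrt R)$. The resulting estimate $\tilde u$ thus satisfies $|\tilde u|\le1$ and $\mathbb E|\tilde u-u|\le1/\sqrt R$ at every fixed argument. Inequality (3) holds for the gain of this adapter with $\tilde u$ in place of $u$. Changing back to $u$ costs at most $\theta(16/15+1)/\sqrt R\le3\theta/\sqrt R$. This adds $3/\sqrt R$ to (4), and $3k/\sqrt R$ in total. ∎

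### A.2 Proof of Theorem 4.1

For $\varphi(v',v)=\mathbb 1[c(v')\ne c(v)]$, a union bound gives $\mathbb E\varphi(V',V)\le2\alpha$. Theorem 3.1 with $\beta=1$ then gives
$$\Pr(c(V')\ne c(\hat V))\le4\alpha+32\Delta,$$
with an additional $6k/\sqrt R$ for the $R$-sample adapter. Adding $\Pr(c(V')\ne Y)=\alpha$ proves the first bound. The second follows from $\Delta\le\Delta^*$ and $\mathcal L_{\rm align}\le\log q$. ∎

### A.3 Proof of Theorem 4.2

Write $\hat{\mathcal L}$ for the empirical loss. Losses are nonnegative and only finitely many models have any given code length, so the minimum in (2) is attained. Comparing with $h_0$ gives
$$|\hat h|\le|h_0|+N^{1/3}\log q.$$

Consider all pairs $h,h'\in\mathcal H$ with $\|\ell_h-\ell_{h'}\|_\infty\le1/2$. By Hoeffding's inequality, Kraft's inequality and a union bound, with probability at least $1-\delta$ all such pairs satisfy
$$\mathcal L(h)-\mathcal L(h')\le\hat{\mathcal L}(h)-\hat{\mathcal L}(h')+\sqrt{\frac{|h|+|h'|+\log(1/\delta)}{2N}}.$$
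The adapter multiplies each probability by a factor in $[15/17,17/15]$, so $(\hat h,\hat h^c)$ is such a pair. Optimality in (2) gives $\hat{\mathcal L}(\hat h)-\hat{\mathcal L}(\hat h^c)\le N^{-1/3}\Gamma$. Therefore
$$\mathcal L(\hat h)-\mathcal L(\hat h^c)\le N^{-1/3}\Big(\Gamma+\sqrt{\Gamma+|h_0|+\log(q/\delta)}\Big).$$
The event above does not depend on $Y,k,c,R$ or $\Gamma$. Theorem 4.1 completes the proof. ∎

### A.4 Proof of Theorem 4.3

Let $\mathsf H^2(p,p')=1-\sum_a\sqrt{p(a)p'(a)}$ be the squared Hellinger distance. We use the following standard facts:

- $\mathsf H$ is a metric, $\mathsf H^2$ is subadditive over products, and $\mathsf H^2\le\mathrm{KL}/2$.
- For every event $E$, we have $p'(E)\le2p(E)+4\mathsf H^2(p,p')$.
- If $p\le e^\Lambda p'$ pointwise, then $\mathrm{KL}(p\|p')\le2(2+\Lambda)\mathsf H^2(p,p')$ (see [25]).

**The probe.** Let $b$ be the selected prototype. Draw $\tilde V$ in the same way as $\hat V$, but using $p^b$ in place of $g$. Condition on the image, label, seed, mask and sampled positions. The first two facts, followed by averaging and Theorem 4.1, give
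$$\Pr(c(\tilde V)\ne Y)\le2(5\alpha+32\Delta)+2kD.$$
Given $(S,b)$, the view $\tilde V$ is independent of $Y$. So the Bayes error of predicting $Y$ from $(S,b)$ satisfies the same bound.

Given $S$ and a prototype that receives a labeled image, the first such label and the label of a test image sent there are independent and identically distributed. They disagree with probability at most twice the conditional Bayes error.

If the prototypes have probabilities $\mu_1,\dots,\mu_d$ given $S$, the test image reaches one with no labeled image with probability $\sum_b\mu_b(1-\mu_b)^{N_\ell}\le d/N_\ell$. This proves the first claim.

**The distortion.** All entropies below are also conditioned on the positions. Let $\pi_i$ be the law of $X_i$ given $X_S$, and let $\pi_i^C$ be its law given $(X_S,C)$. The triangle inequality along $g_i,\pi_i,\pi_i^C,p_i^C$ gives
$$\mathbb E\,\mathsf H^2(g_i,p_i^C)\le\tfrac32\big(\varepsilon^*(h)+I(X_i;C\mid X_S)+\eta(m)\big).$$
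Apply the chain rule along a random ordering of $S$. Positions are exchangeable and conditioning reduces entropy, so
$$mH(X_i\mid X_S)\le H(X_S)\le\log d+mH(X_i\mid C).$$
Consequently,
$$I(X_i;C\mid X_S)=H(X_i\mid X_S)-H(X_i\mid C)+\eta(m)\le\frac{\log d}{m}+\eta(m).$$
Finally, $D\le\mathbb E\,\mathrm{KL}(p_i^C\|g_i)$, and the third fact applies. ∎

### A.5 Proof of Theorem 5.1

It suffices to treat $\delta=1$. For smaller $\delta$, use that example with probability $\delta$. Otherwise, set $Y=0$ and fill the image with a new symbol, which the model and classifier recognize without error. This multiplies $\alpha$, $\varepsilon^*$, $\mathcal L_{\rm align}$ and the optimal probing error by $\delta$.

**(a) The data.** Let $G$ be a graph on $[n]$, and let $Y$ be a uniform bit. For each edge $e$, draw an independent uniform bit $r_e$. Give the *share* $r_e$ to one endpoint and the share $r_e\oplus Y$ to the other. The token $X_i$ lists the shares of vertex $i$, padded with zeros to a common length.

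The two shares of an edge determine $Y$. Any collection containing at most one share of each edge is uniform and independent of $Y$.

**The model.** Call an edge *cut* if exactly one endpoint is visible.

- If $S$ contains no edge, the encoder outputs the visible shares of the cut edges. These determine $X_S$, so the decoder can output the Bayes predictor.
- If $S$ contains an edge, the encoder computes $Y$ and outputs the *masked* shares of the cut edges. Given $X_S$, the remaining shares of any one masked vertex are independent and uniform. So the decoder can again output the Bayes predictor.

The decoder knows from $S$ which case applies, and hence $\varepsilon^*(h)=0$. For every $S$, the feature consists of one share of each cut edge. Thus $(z,S)$ is independent of $Y$, and every probe has error $1/2$.

**The graph.** Let $a(G)$ be the probability that a uniform $k$-set contains no edge. Let $b(G)$ be the expected number of edges between $S$ and a uniform masked vertex. Some classifier has $\alpha=a(G)/2$. Comparing $g_i$ with the uniform law on the shares of $i$ gives $\mathcal L_{\rm align}\le b(G)\log2$.

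Include each edge independently with probability $p=\min\{1,t/\binom k2\}$. Then $\mathbb Ea(G)\le e^{-t}$ and $\mathbb Eb(G)=mp$. Some graph therefore satisfies $e^ta(G)+b(G)/(mp)\le2$. For this graph,
$$\alpha\le e^{-t},\qquad\frac{k(k-1)}m\mathcal L_{\rm align}\le4t\log2\le3t.$$

**(b)** Let $Y$ be a uniform bit and let $p=\min\{1,t/k\}$. Each patch independently displays $Y$ with probability $p$, and is blank otherwise. Some classifier has $\alpha=(1-p)^k/2\le e^{-t}$.

Take a constant encoder, and a decoder that outputs the marginal law of a patch. Then $\mathcal L_{\rm align}=0$, and every probe has error $1/2$. Patches are independent given $Y$, so
$$\varepsilon^*(h)=I(X_i;X_S\mid i,S)\le I(X_1;Y)=p\log2\le t/k.\qquad∎$$

### A.6 Proof of Theorem 5.2

Use the construction of Appendix A.5(a) with $G$ a perfect matching. Every token is then a single bit.

**(a)** A uniform $k$-set contains no edge with probability
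$$\pi_k=\prod_{j=0}^{k-1}\frac{\max\{n-2j,0\}}{n-j}\le e^{-k(k-1)/(2n)}.$$
Reading $Y$ from an edge when possible, and guessing otherwise, has error $\pi_k/2$.

**(b)** The model in Appendix A.5(a) outputs the true conditional law of each masked bit, and hence its conditional mean. It therefore minimizes both losses, and $(z,S)$ is independent of $Y$.

**(c)** Let $\mathsf T$ map a function $F$ of the image to the function $\mathbb E[F\mid X_S]$ of the view. The normalized adjacency operator of the augmentation graph is $\mathsf T\mathsf T^*$. It has the same nonzero eigenvalues as $\mathsf T^*\mathsf T$.

The characters $\chi$ of the independent bits $(Y,(r_e)_e)$ form an orthonormal basis for functions of the image. If the visible bits determine $\chi$, then $\mathsf T\chi=\chi$, and otherwise $\mathsf T\chi=0$. Which case holds depends only on $S$. Therefore
$$\mathsf T^*\mathsf T\chi=\Pr(X_S\text{ determines }\chi)\,\chi.$$
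The constant character has eigenvalue $1$. The character $(-1)^Y$ has eigenvalue $1-\pi_m\ge1-e^{-(n-4)/32}>1/2$. Every other character involves some $r_e$, and can be determined only if $S$ meets $e$. Its eigenvalue is thus at most $2m/n=1/2$.

When the second eigenvalue exceeds the third, the coordinates of any two-dimensional minimizer of the spectral contrastive loss span the top two eigenfunctions. This follows from the matrix factorization form of the loss [15] and the Eckart–Young theorem. Here those eigenfunctions are $1$ and $\mathbb E[(-1)^Y\mid X_S]$. Thresholding the latter has error $\pi_m/2$. ∎

## B Extension to Other Inputs and Targets

**Pixel inputs.** Theorems 3.1, 4.1 and 4.2 also hold when the encoder reads raw patches and predicts a token computed from each masked patch. In the proofs, condition on the raw image wherever we conditioned on $X$.

**Squared loss on one-hot targets.** Suppose that the decoder outputs probability vectors and has excess squared loss $\varepsilon_{\rm sq}=\mathbb E\|g_i-\pi_i\|_2^2$, where $\pi_i$ is the Bayes predictor. The function $u(i,\cdot)$ is computed from $X_S$ and independent randomness, and takes values in an interval of length at most one. Hence
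$$\mathbb Eu_{\rm dec}-\mathbb Eu_{\rm mask}\le\tfrac12\mathbb E\|g_i-\pi_i\|_1\le\tfrac12\sqrt{q\varepsilon_{\rm sq}}.$$
Since $\log(1-x)\le-x$, inequality (3) holds with $\varepsilon_j$ replaced by $\frac\theta2\sqrt{q\varepsilon_{\rm sq}}$. The rest of the proof gives
$$\Pr(c(\hat V)\ne Y)\le5\alpha+k\sqrt{q\varepsilon_{\rm sq}}+\frac{32k(k-1)}{\rho m}\mathcal L_{\rm align}(h).$$
This includes squared-loss reconstruction of binary patches, so the square-root threshold holds for that objective too.

**Squared loss on general pixels.** No distribution-free guarantee is possible for regression on general real-valued patches, even with $k=1$. Let $Y$ be a uniform bit and let $X_i=(1+Y)s_i$, with independent uniform signs $s_i$. A single patch reveals $Y$. However, every masked patch has conditional mean zero, so a constant encoder is optimal.
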